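\documentclass[11pt]{amsart}
\usepackage{amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\Baire}{\NN^{\NN}}
\newcommand{\Ks}{\mathcal{K}_\sigma}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\rest}{{\upharpoonright}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\non}{non}
\DeclareMathOperator{\tp}{tp}

\title{Scales of codes and the cofinality of Borel orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Filmus showed that no sequence of codes of the natural numbers is optimal, and that ZFC does not decide whether codes have a scale. We study these questions for an arbitrary Borel quasi-order. We prove that such an order lacks a countable cofinal subset for one of only two reasons, growth or randomness: either there is a Borel Tukey map into it from $\Baire$ under eventual dominance, or there is a Borel map into it from the Cantor space under which every bounded set pulls back into an $F_\sigma$ null set. Consequently, the cofinality of a Borel quasi-order is countable or at least $\min(\dd,\cov(\Ee))$, where $\Ee$ is the $\sigma$-ideal generated by the closed null sets. We deduce that forcing can change whether a Borel quasi-order has a scale exactly when each of its countable subsets has a strict upper bound. The main theorem fails for analytic quasi-orders, and is not provable in Zermelo set theory with choice.
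\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

A universal code is judged by the growth of its codeword lengths, and there are many ways to compare two codes. We can ignore constant or logarithmic differences, and we can look at all inputs, at most inputs, or at averages. Each choice gives a quasi-order, and a list of codes is optimal if it is cofinal in that order. This paper asks, for all Borel quasi-orders at once: what can prevent a countable list from being optimal?

Elias~\cite{elias} constructed a sequence of codes of the natural numbers, each more concise than the last. Filmus~\cite{filmus} showed that every sequence of codes is beaten by a single code. He deduced that the existence of a \emph{scale}, a well-ordered cofinal family of codes, is independent of ZFC. Both results have classical counterparts for $\Baire$ ordered by eventual dominance, where scales go back to Hausdorff~\cite{hausdorff}.

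There are two familiar ways to defeat a countable list. One is to outgrow it: we have a family of objects indexed by $\Baire$, and any given object bounds only those whose index is eventually below some fixed function. The other is to choose at random: we have a family indexed by sequences of coin tosses, and any given object bounds only a null set of them. We prove in Section~\ref{sec:main} that \emph{in every Borel quasi-order with no countable cofinal subset, one of these two methods works}. The family is Borel, and in the second case the null sets can be taken to be $F_\sigma$. We make no assumption of directedness, of compatibility with a topology, or on the Borel rank. It follows that the cofinality of a Borel quasi-order is either countable or at least $\min(\dd,\cov(\Ee))$, where $\cov(\Ee)$ is the number of closed null sets needed to cover the Cantor space. Two natural orders on codes, described in Section~\ref{sec:examples}, show that both methods are needed.

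The earlier results that we know concern special classes of orders. Borel linear orders have countable cofinality, and so do Borel orders with no perfect antichain; see Harrington, Marker and Shelah~\cite{hms} and Kanovei and Lyubetsky~\cite{kl}. Louveau and Veli\v{c}kovi\'c~\cite{lv} showed that an analytic ideal on $\NN$ is $F_\sigma$ or Tukey above $\Baire$, and Solecki and Todor\v{c}evi\'c~\cite{st} proved a related result for basic orders. Hru\v{s}\'ak, Rojas-Rebolledo and Zapletal~\cite{hrz} showed that $F_\sigma$ ideals can have uncountable cofinality less than $\bb$. For relations which need not be transitive, Blass~\cite{blass} proved that a cover of $\Baire$ by closed sets with no countable subcover has at least $\cov(\Mm)$ members, where $\Mm$ is the meager ideal. He also gave a $G_\delta$ relation whose covering number is $\aleph_1$, so transitivity is essential to our theorem. Guzm\'an~\cite[Theorem 76]{guzman}, using work of Zapletal~\cite{zapletal}, obtained the bound $\cov(\Mm)$ for certain Borel relations from large cardinals. Our bound is always at least $\cov(\Mm)$, and is consistently larger.

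Unlike Filmus's construction, our proof is not effective, and part of it takes place in a generic extension which collapses a large set. Some such detour is unavoidable. We show in Section~\ref{sec:friedman}, using a theorem of Friedman~\cite{friedman}, that the result cannot be proved in Zermelo set theory with choice.

In Section~\ref{sec:scale} we return to scales. If a Borel quasi-order has a scale of uncountable cofinality $\kappa$, then either $\bb=\dd=\kappa$, so that Hausdorff's scale exists too, or $\cov(\Ee)\le\kappa\le\non(\Ee)$. We conclude that the analogue of Filmus's independence theorem holds for a Borel quasi-order exactly when the analogue of his diagonalization theorem does.

\section{Definitions} \label{sec:definitions}

We write $\Omega=\{0,1\}^\NN$ for the Cantor space and $\lambda$ for its coin-tossing measure. The set of infinite extensions of a finite sequence $s$, in $\Omega$ or in $\Baire$, is denoted $[s]$. A \emph{cell} of \emph{level} $k$, or \emph{$k$-cell}, is a set $[w]\subseteq\Omega$ with $w\in\{0,1\}^k$.

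The Borel probability measures on $\Omega$ form a compact metrizable space $\Delta$, in which convergence means convergence on every cell. We fix a metric on it. The non-empty closed subsets of $\Omega$ form a compact metrizable space $\mathbf{H}$. A map $u\mapsto K(u)$ into $\mathbf{H}$ is continuous when, for each cell $C$, the truth value of ``$K(u)$ meets $C$'' is locally constant. A set $K\in\mathbf{H}$ is \emph{self-supporting} for $\mu\in\Delta$ if $\mu(K\cap C)>0$ for every cell $C$ meeting $K$.

\begin{definition}
A \emph{quasi-order} is a reflexive transitive relation $\le$ on a non-empty set $X$. It is \emph{Borel} (\emph{analytic}) if $X$ is a Polish space and $\le$ is a Borel (analytic) subset of $X^2$. We write $x<y$ if $x\le y$ and $y\nleq x$.

A subset of $X$ is \emph{bounded} if it has an upper bound in $X$, and \emph{cofinal} if every element of $X$ is below one of its members. A \emph{scale} is a cofinal subset well-ordered by $<$.
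\end{definition}

Every Borel subset of a Polish space has a Polish topology with the same Borel sets, so we may use such subsets as domains. For example, a \emph{code} in the sense of~\cite{filmus} is a non-decreasing function $c\colon\NN\to\NN$ with $\sum_n2^{-c(n)}=1$, and $c$ is \emph{better than} $d$ if $c(n)-d(n)\to-\infty$. Putting $d\le c$ when $c$ is equal to or better than $d$ gives a Borel quasi-order. Note that for us, better objects are larger.

We will use three $\sigma$-ideals. The ideal $\Ks$ on $\Baire$ is generated by the compact sets, and consists of the sets bounded under eventual dominance. The ideal $\Ee$ on $\Omega$, studied by Bartoszy\'nski and Shelah~\cite{bs}, is generated by the closed $\lambda$-null sets. The ideal $\Mm$ consists of the meager subsets of $\Omega$. All members of $\Ks$ and $\Ee$ are meager. For an ideal $\Ii$, the least number of members of $\Ii$ covering the space is $\cov(\Ii)$, and the least size of a set outside $\Ii$ is $\non(\Ii)$. Thus $\cov(\Ks)=\dd$ and $\non(\Ks)=\bb$.

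\begin{definition}
Let $\Ii$ be one of these ideals, and let $W$ be its underlying space. An \emph{$\Ii$-witness} for $(X,\le)$ is a Borel map $f\colon W\to X$ such that
\[ \{u\in W: f(u)\le y\}\in\Ii \qquad\text{for every } y\in X. \]
\end{definition}

In other words, a $\Ks$-witness is a Borel Tukey map from $\Baire$ under eventual dominance. A witness of any of the three kinds rules out a countable cofinal subset, since $W\notin\Ii$.

We use some standard facts from~\cite{kechris}: the Kuratowski--Ulam theorem, the Jankov--von~Neumann selection theorem, and the closure of the Borel sets and of the analytic sets under the quantifier ``for comeager many''. We use the Lebesgue density theorem along cells, which holds for every $\mu\in\Delta$. We also need two covering theorems.

\begin{lemma}[Solecki~\cite{solecki}] \label{lem:solecki}
Let $\mathcal{F}$ be a family of closed subsets of a Polish space. An analytic set which cannot be covered by countably many members of $\mathcal{F}$ has a $G_\delta$ subset with the same property. \qed
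\end{lemma}

A non-empty tree $T$ on $\NN$ is \emph{superperfect} if each node has an extension with infinitely many immediate successors in $T$. Its set of branches $[T]$ is closed in $\Baire$ and homeomorphic to $\Baire$.

\begin{lemma}[Kechris~\cite{kechris77}] \label{lem:kechris}
Every analytic subset of $\Baire$ outside $\Ks$ contains $[T]$ for some superperfect tree $T$. \qed
\end{lemma}

\section{Existence of witnesses} \label{sec:main}

This section is devoted to the following theorem.

\begin{theorem} \label{thm:main}
A Borel quasi-order has no countable cofinal subset if and only if it has a $\Ks$-witness or an $\Ee$-witness.
\end{theorem}

The theorem is false for analytic quasi-orders. There is an analytic linear quasi-order of cofinality $\omega_1$~\cite[Example 1]{kl}. If $f$ were a witness for it, then $\{(u,v):f(u)\le f(v)\}$ would be meager by the Kuratowski--Ulam theorem, although this set and its mirror image cover the square.

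The first step of the proof produces an $\Mm$-witness, and is the only place where we need the order to be Borel. It rests on the fact that Borel sets of a fixed rank distinguish only a set of forcing names, rather than a proper class. This idea is due to Stern~\cite{stern}. It is applied to chains in~\cite{kl}, and to virtual equivalence classes in~\cite{lz}.

\begin{lemma} \label{lem:cohen}
A Borel quasi-order with no $\Mm$-witness has a countable cofinal subset.
\end{lemma}
\begin{proof}
Let the order be $(X,\le)$. We may assume that $X$ is uncountable. For $a,b\in X^\NN$, put $a\sqsubseteq b$ if every entry of $a$ is below some entry of $b$. This is a Borel quasi-order in which every countable set is bounded. We must show that it has a greatest element.

Let $f\colon\Omega\to X^\NN$ be Borel. Cells are homeomorphic to $\Omega$ and there is no $\Mm$-witness, so for each $i\in\NN$ and each cell $C$ there is $y_{i,C}\in X$ such that $\{x\in C:f(x)_i\le y_{i,C}\}$ is non-meager. A Borel set which is non-meager in every cell is comeager. Hence, if $b$ enumerates all the $y_{i,C}$, then
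\begin{equation} \label{eq:comeager}
 f(x)\sqsubseteq b \quad\text{for comeager many } x\in\Omega.
\end{equation}

From now on identify $X^\NN$ with $\Omega$ by a Borel isomorphism, and fix a countable ordinal $\alpha\ge1$ and a $\mathbf{\Pi}^0_\alpha$ code for $\sqsubseteq$. For a sequence $(U_i)$ of open subsets of $\Omega$, consider the map $f$ whose $i$th bit is the indicator function of $U_i$. The statement that each such map satisfies~\eqref{eq:comeager} for some $b$ is $\mathbf{\Pi}^1_2$. By Shoenfield's absoluteness theorem it holds in every generic extension. So does the statement that $\sqsubseteq$ is a quasi-order in which countable sets are bounded.

By a \emph{name} we mean a pair $(\PP,\dot a)$, where $\PP$ is a forcing notion with a weakest condition and $\dot a$ is forced to be in $\Omega$. Every name for Cohen forcing is given by one of the maps just described, applied to the Cohen real. The product of a countable forcing notion with Cohen forcing is equivalent to Cohen forcing. Therefore the following holds in every generic extension:
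\begin{equation} \label{eq:countable}
 \text{if $(\PP,\dot a)$ is a name and $\PP$ is countable, then } \Vdash_\PP \dot a\sqsubseteq\check b \text{ for some } b\in\Omega.
\end{equation}

Given a name $(\PP,\dot a)$, define the \emph{types} of the conditions $p\in\PP$ by
\begin{align*}
 \tp_1(p)&=\{w\in\{0,1\}^*:\text{some extension of $p$ forces }\dot a\in[w]\},\\
 \tp_\beta(p)&=\{(\gamma,\tp_\gamma(q)):1\le\gamma<\beta,\ q\text{ extends }p\} \qquad(1<\beta\le\alpha).
\end{align*}
The type of the name is the value of $\tp_\alpha$ at the weakest condition. By induction on $\beta$, the values of $\tp_\beta$ over all names in the ground model $V$ form a set. The forcing relation for bounded formulas is absolute, so these values do not change when computed in a generic extension.

We claim that in any generic extension, for any $\mathbf{\Pi}^0_\beta$ set $B$ coded there, whether $p$ forces $\dot a\in B$ depends only on $B$ and $\tp_\beta(p)$. If $B$ is closed, then $p$ forces $\dot a\in B$ exactly when $[w]$ meets $B$ for all $w\in\tp_1(p)$. If $\beta>1$, then $B$ is the complement of a union of $\mathbf{\Pi}^0_{\gamma_n}$ sets $B_n$ with $\gamma_n<\beta$. In this case $p$ forces $\dot a\in B$ exactly when no extension of $p$ forces $\dot a\in B_n$ for any $n$. The claim follows by induction.

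In $V$, choose one name of each type that occurs. Let $\QQ$ be a collapse which makes the set of chosen names countable, and makes each of their forcing notions countable. In the extension by $\QQ$, apply~\eqref{eq:countable} to each chosen name, and take an upper bound of the countably many results. Let $\dot b$ be a $\QQ$-name for such a bound. By the claim, whenever $G$ is $\QQ$-generic over $V$,
\begin{equation} \label{eq:all}
 \PP \text{ forces over $V[G]$ that } \dot a\sqsubseteq\dot b^G, \quad\text{for \emph{every} name } (\PP,\dot a)\in V.
\end{equation}

Now let $a\in\Omega\cap V[G]$, and write $a=\dot a^G$ for a name $(\QQ,\dot a)\in V$. Let $H$ be $\QQ$-generic over $V[G]$, so that $G$ is also generic over $V[H]$. Applying~\eqref{eq:all} over $V[H]$ to $(\QQ,\dot a)$, and over $V[G]$ to $(\QQ,\dot b)$, we get
\[ a\sqsubseteq\dot b^H\sqsubseteq\dot b^G. \]
So $\dot b^G$ is a greatest element in $V[G]$. The existence of a greatest element is a $\mathbf{\Sigma}^1_2$ statement, and so it holds in $V$.
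\end{proof}

The second step turns an $\Mm$-witness into a $\Ks$-witness or an $\Ee$-witness. Here is the plan. If there is no $\Ee$-witness, then for every measure some bounded set is not small. A minimax argument ought to convert this into a random bounded set which contains each point with high probability, and a bound for that random set should bound too much. The minimax theorem, however, applies only when points are replaced by cells of a fixed level. We therefore repeat the argument at finer and finer levels, which we treat as a parameter $m\in\Baire$. If there is no $\Ks$-witness, one bound serves for a superperfect set of parameters. This lets us choose the next level as large as we please infinitely often, which is enough to escape any meager set.

We begin by putting the absence of an $\Ee$-witness in a usable form.

\begin{lemma} \label{lem:selection}
Let $(X,\le)$ be an analytic quasi-order with no $\Ee$-witness. Let $W$ be a non-empty Polish space, and let $u\mapsto\mu_u\in\Delta$ and $g\colon W\times\Omega\to X$ be Borel maps. There are a dense $G_\delta$ set $W^*\subseteq W$ and continuous maps $y\colon W^*\to X$ and $K\colon W^*\to\mathbf{H}$ such that:
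\begin{enumerate}[\upshape(a)]
 \item $K(u)$ is self-supporting for $\mu_u$, for every $u\in W^*$;
 \item for every non-empty relatively closed $W'\subseteq W^*$, the inequality $g(u,x)\le y(u)$ holds on a comeager subset of the space $\{(u,x):u\in W',\ x\in K(u)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
First fix $u$, and write $\mu=\mu_u$ and $A_y=\{x:g(u,x)\le y\}$. We show that some $A_y$ is comeager in a set $K\in\mathbf{H}$ which is self-supporting for $\mu$. If $\mu$ has an atom $x$, take $K=\{x\}$ and $y=g(u,x)$.

Otherwise let $\phi_\mu\colon\Omega\to[0,1]$ be the distribution function of $\mu$ with respect to the lexicographic order. It is continuous and onto, and maps each cell $C$ into an interval of length $\mu(C)$. Let $q(x)$ be the least point of $\phi_\mu^{-1}(\phi_\lambda(x))$. The map $q$ is monotone, hence Borel. If $N$ is closed and $\mu$-null, then $q^{-1}(N)$ is contained in the closed $\lambda$-null set $\phi_\lambda^{-1}(\phi_\mu(N))$. Since $x\mapsto g(u,q(x))$ is not an $\Ee$-witness, some $A_y$ cannot be covered by countably many closed $\mu$-null sets. By Lemma~\ref{lem:solecki} it has a $G_\delta$ subset $A$ with the same property. Remove from $A$ all cells $C$ for which $A\cap C$ can be so covered, and let $K$ be the closure of what remains. Then $K$ is non-empty and self-supporting, and $A_y$ contains a dense $G_\delta$ subset of $K$.

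To make this choice uniform, define $\pi_K\colon\Omega\to K$ bit by bit. The next bit of $\pi_K(x)$ is the next bit of $x$, unless the resulting cell would miss $K$, in which case it is the opposite bit. The map $(K,x)\mapsto\pi_K(x)$ is continuous, and $\pi_K$ maps each $k$-cell onto the intersection of $K$ with a $k$-cell. Thus $\pi_K$ is a continuous open surjection. Under such a map, a set with the Baire property is comeager if and only if its preimage is comeager. Hence the set of triples $(u,y,K)$ with the property established above is analytic. The Jankov--von~Neumann theorem gives a Baire measurable selection $u\mapsto(y(u),K(u))$, and this is continuous on some dense $G_\delta$ set $W^*$.

It remains to check (b). By the Kuratowski--Ulam theorem, $g(u,\pi_{K(u)}(x))\le y(u)$ for comeager many $(u,x)\in W'\times\Omega$. Since $K$ is continuous, $(u,x)\mapsto(u,\pi_{K(u)}(x))$ is a continuous open surjection from $W'\times\Omega$ onto the space in (b), and (b) follows.
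\end{proof}

The next lemma contains the minimax argument, and does not mention the order. It is important that its hypothesis concerns only a comeager set of measures.

\begin{lemma} \label{lem:minimax}
Let $\Delta^*\subseteq\Delta$ be a dense $G_\delta$ set, and let $K\colon\Delta^*\to\mathbf{H}$ be continuous, with each $K(\mu)$ self-supporting for $\mu$. Let $O$ be a dense open subset of
\[ \Gamma=\{(\mu,x):\mu\in\Delta^*,\ x\in K(\mu)\}. \]
Let $U_0\subseteq\Delta$ be non-empty and open, and let $\Aa$ be a non-empty finite family of cells, each meeting $K(\mu)$ for all $\mu\in U_0\cap\Delta^*$. Then there are a non-empty open set $U\subseteq U_0$ and a finite family $\Dd$ of cells such that:
\begin{enumerate}[\upshape(a)]
 \item every member of $\Aa$ contains a member of $\Dd$;
 \item $\Gamma\cap(U\times D)\subseteq O$ for every $D\in\Dd$;
 \item for every $k$ there are $t\ge1$ and measures $\mu_\tau\in U\cap\Delta^*$, indexed by $\tau\in\{0,1\}^t$, such that each $k$-cell contained in a member of $\Dd$ meets $K(\mu_\tau)$ for at least three quarters of the indices $\tau$.
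\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Aa=\{C_1,\ldots,C_J\}$. We treat these cells in turn, using the density of $O$ and the continuity of $K$, to find a non-empty open set $U_1\subseteq U_0$ and cells $C'_j\subseteq C_j$ such that $\Gamma\cap(U_1\times C'_j)\subseteq O$ and $C'_j$ meets $K(\mu)$ for all $\mu\in U_1\cap\Delta^*$.

Let $\mu\in U_1\cap\Delta^*$. Since $\mu(K(\mu)\cap C'_j)>0$, the density theorem provides cells $B_j\subseteq C'_j$ with
\begin{equation} \label{eq:density}
 \mu(B_j)>0, \qquad \mu(B_j\setminus K(\mu))\le\frac{\mu(B_j)}{8J} \qquad (1\le j\le J).
\end{equation}
There are only countably many tuples of cells. By the Baire category theorem, we can fix one tuple $(B_j)$ and a non-empty open set $U\subseteq U_1$ such that the set $S$ of measures in $U\cap\Delta^*$ satisfying~\eqref{eq:density} is dense in $U$. Pick $\mu_0\in S$. Let $L$ exceed the levels of all the $B_j$, and be so large that the set
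\[ Q=\{\rho\in\Delta:\rho(D)=\mu_0(D)\text{ for every $L$-cell }D\} \]
is contained in $U$.

Fix $k\ge L$, and let $K_k(\mu)$ be the union of the $k$-cells meeting $K(\mu)$. For $\rho\in Q$ and $\mu\in S$ put
\[ \Phi(\rho,\mu)=\sum_{j=1}^J\frac{\rho(B_j\setminus K_k(\mu))}{\mu_0(B_j)}. \]
Given $\rho\in Q$ and $\eta>0$, some $\mu\in S$ is within $\eta$ of $\rho$ on all unions of $k$-cells. For this $\mu$, by~\eqref{eq:density} and the equality $\rho(B_j)=\mu_0(B_j)$,
\[ \rho(B_j\setminus K_k(\mu))\le\mu(B_j\setminus K(\mu))+\eta\le\frac{\mu_0(B_j)}{8J}+2\eta. \]
So for every $\rho\in Q$ there is $\mu\in S$ with $\Phi(\rho,\mu)\le1/7$.

The function $\Phi$ depends on $\mu$ only through $K_k(\mu)$, which takes finitely many values. It is linear in the vector of masses that $\rho$ gives to the $k$-cells, and this vector ranges over a polytope. By von~Neumann's minimax theorem, there is a finitely supported probability distribution $\nu_k$ on $S$ such that the $\nu_k$-average of $\Phi(\rho,\cdot)$ is at most $1/7$ for all $\rho\in Q$.

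Let $p_k(x)=\nu_k\{\mu:x\notin K_k(\mu)\}$. Consider the measure $\rho\in Q$ which places the mass $\mu_0(D)$ of each $L$-cell $D$ at a point of $D$ where $p_k$ is largest. For this $\rho$ we obtain
\[ \sum_{j=1}^J\ \sum_{D\subseteq B_j}\frac{\mu_0(D)}{\mu_0(B_j)}\max_{x\in D}p_k(x)\le\frac17, \]
where $D$ ranges over $L$-cells. Each inner sum is a weighted average, so each $B_j$ contains an $L$-cell $D_j$ on which $p_k\le1/7$.

The tuple $(D_j)$ depends on $k$, but $L$ does not, so one tuple occurs for infinitely many $k$. Let $\Dd$ consist of its cells. Then (a) and (b) hold. For these values of $k$, we get (c) by approximating the weights of $\nu_k$ by dyadic rationals and listing the measures with the corresponding multiplicities. A list which satisfies (c) for $k$ also satisfies it for all smaller values.
\end{proof}

With these two lemmas we can carry out the plan.

\begin{lemma} \label{lem:split}
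An analytic quasi-order which has an $\Mm$-witness has a $\Ks$-witness or an $\Ee$-witness.
\end{lemma}
\begin{proof}
Suppose that $f\colon\Omega\to X$ is an $\Mm$-witness, and that there is no witness of the other two kinds.

\smallskip
\emph{A bound for each measure.}
Apply Lemma~\ref{lem:selection} with $W=\Delta$, $\mu_u=u$ and $g(u,x)=f(x)$. We obtain a set $\Delta^*=\bigcap_nG_n$, with each $G_n$ dense and open in $\Delta$, and continuous maps $y$ and $K$ on $\Delta^*$. Define $\Gamma$ as in Lemma~\ref{lem:minimax}. There are dense open sets $O_0\supseteq O_1\supseteq\cdots$ in $\Gamma$ such that
\begin{equation} \label{eq:first}
 f(x)\le y(\mu) \qquad\text{for all } (\mu,x)\in\textstyle\bigcap_nO_n.
\end{equation}

\smallskip
\emph{A family of random measures.}
For a finite sequence $s$ of natural numbers, let $\ell(s)$ be the sum of its entries. We define by recursion on $s$ an integer $t(s)$ and, for each $w\in\{0,1\}^{t(s)}$, a non-empty open set $U(s,w)\subseteq\Delta$ and finite families of cells $\Aa(s,w)$ and $\Dd(s,w)$. Writing $n=|s|$, we require:
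\begin{enumerate}[(i)]
 \item $U(s,w)\subseteq G_n$, and $U(s,w)$ has diameter at most $2^{-n}$;
 \item for all $\mu\in U(s,w)\cap\Delta^*$, the family of $\ell(s)$-cells meeting $K(\mu)$ is $\Aa(s,w)$;
 \item $U(s,w)$, $\Aa(s,w)$ and $\Dd(s,w)$ satisfy (a)--(c) of Lemma~\ref{lem:minimax} with $O=O_n$.
\end{enumerate}
For the empty sequence, put $t(\emptyset)=0$ and $\Aa(\emptyset,\emptyset)=\{\Omega\}$, and apply Lemma~\ref{lem:minimax} to a small open subset of $G_0$.

Suppose that $s$ has been treated, and let $i\in\NN$. For each $w\in\{0,1\}^{t(s)}$, property (c) with $k=\ell(si)$ gives a list of measures $\mu_{w,\tau}\in U(s,w)\cap\Delta^*$, indexed by $\tau\in\{0,1\}^t$. By repeating entries we may use the same $t\ge1$ for all $w$. Put $t(si)=t(s)+t$, and let $\Aa(si,w\tau)$ be the family of $k$-cells meeting $K(\mu_{w,\tau})$. By the continuity of $K$, this family is the same for all measures in $\Delta^*$ near $\mu_{w,\tau}$. So there is a non-empty open set which satisfies (i) and (ii) for $(si,w\tau)$ and whose closure lies in $U(s,w)$. Applying Lemma~\ref{lem:minimax} to it gives $U(si,w\tau)$ and $\Dd(si,w\tau)$.

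For $m\in\Baire$ and $r\in\Omega$, the sets $U(m\rest n,\,r\rest t(m\rest n))$, $n\in\NN$, have exactly one common point $\mu(m,r)$. This point lies in $\Delta^*$ and depends continuously on $(m,r)$.

Call a cell \emph{alive at $(s,w)$} if it contains a member of $\Aa(s,w)$. We record two properties.
\begin{enumerate}[(P1)]
 \item A cell alive at $(s,w)$ contains a member of $\Dd(s,w)$, meets $K(\mu)$ for all $\mu\in U(s,w)\cap\Delta^*$, and is alive at every pair of the construction extending $(s,w)$.
 \item If a cell of level at most $i$ is contained in a member of $\Dd(s,w)$, then it is alive at $(si,v)$ for at least three quarters of the extensions $v\in\{0,1\}^{t(si)}$ of $w$.
\end{enumerate}
The first follows from (a) and (ii), since the sets $U$ shrink and $\ell$ does not decrease. For the second, note that $\ell(si)\ge i$, and apply (c) to any $\ell(si)$-cell inside the given cell.

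\smallskip
\emph{Two more bounds.}
Apply Lemma~\ref{lem:selection} again, with $W=\Baire$, the constant measure $\lambda$, and $g(m,r)=y(\mu(m,r))$. We obtain a dense $G_\delta$ set $W^*\subseteq\Baire$ and continuous maps $y'\colon W^*\to X$ and $Z\colon W^*\to\mathbf{H}$, with each $Z(m)$ self-supporting for $\lambda$.

By Lemma~\ref{lem:kechris}, there is a homeomorphism $e$ from $\Baire$ onto a closed subset of $\Baire$ contained in $W^*$. Preimages of compact sets under $e$ are compact, and $y'\circ e$ is not a $\Ks$-witness. So there is $z\in X$ such that the analytic set $\{m\in W^*:y'(m)\le z\}$ is not in $\Ks$. Using Lemma~\ref{lem:kechris} once more, fix a superperfect tree $T$ such that $[T]\subseteq W^*$ and $y'(m)\le z$ for all $m\in[T]$. The set
\[ \Gamma'=\{(m,r):m\in[T],\ r\in Z(m)\} \]
is closed in $\Baire\times\Omega$. By Lemma~\ref{lem:selection}(b), it has dense open subsets $O'_n$ such that
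\begin{equation} \label{eq:second}
 y(\mu(m,r))\le y'(m)\le z \qquad\text{for all } (m,r)\in\textstyle\bigcap_nO'_n.
\end{equation}

We will need the following property of $T$.
\begin{enumerate}[(P1)]
\setcounter{enumi}{2}
 \item Suppose that $s'\in T$, and that $Z(m)$ meets $[w']$ for all $m\in[T]\cap[s']$. Then there are $s\in T$ extending $s'$ and $w\in\{0,1\}^{t(s)}$ extending $w'$ such that, for infinitely many $i$, some $m_i\in[T]\cap[si]$ satisfies $\lambda(Z(m_i)\cap[w])\ge\frac12\lambda([w])$.
\end{enumerate}
To see this, let $m\in[T]\cap[s']$. The set $Z(m)\cap[w']$ has positive measure, and so it has a point of density. Hence there is $N$ such that for every $t\ge N$, the set $Z(m)$ occupies at least half of some $t$-cell inside $[w']$. By the Baire category theorem, a single $N$ works for a dense subset of $[T]\cap[s'']$, for some $s''\in T$ extending $s'$. Choose a node $s$ extending $s''$ with infinitely many immediate successors $si\in T$ and with $t(s)\ge N$. For each such $i$, pick $m_i\in[si]$ in the dense subset, and a $t(s)$-cell inside $[w']$ of which $Z(m_i)$ occupies at least half. One cell $[w]$ is picked infinitely often, which proves (P3).

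\smallskip
\emph{Escaping the meager set.}
Since $f$ is an $\Mm$-witness, there are dense open sets $H_n\subseteq\Omega$ such that
\begin{equation} \label{eq:third}
 f(x)\nleq z \qquad\text{for all } x\in\textstyle\bigcap_nH_n.
\end{equation}
We construct increasing nodes $s_n\in T$, increasing strings $w_n\in\{0,1\}^{t(s_n)}$ and decreasing cells $C_n$, such that $[s_n]\times[w_n]$ meets $\Gamma'$ and $C_n$ is alive at $(s_n,w_n)$. Start with $s_0=w_0=\emptyset$ and $C_0=\Omega$.

At step $n$, pick a point of $O'_n$ in $[s_n]\times[w_n]$. Its coordinates have initial segments $s'$ extending $s_n$ and $w'$ extending $w_n$ such that $|s'|\ge n$,
\[ \Gamma'\cap([s']\times[w'])\subseteq O'_n, \]
and $Z(m)$ meets $[w']$ for all $m\in[T]\cap[s']$. The last condition uses the continuity of $Z$. Let $s$, $w$ and the $m_i$ be given by (P3). By (P1), $C_n$ contains a cell $D\in\Dd(s,w)$. Choose a cell $C_{n+1}\subseteq D\cap H_n$ of level greater than $n$. By (b),
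\begin{equation} \label{eq:open}
 \Gamma\cap(U(s,w)\times C_{n+1})\subseteq O_{|s|}\subseteq O_n.
\end{equation}
Only now do we choose $i$, among the values provided by (P3), to be at least the level of $C_{n+1}$. Consider the extensions $v\in\{0,1\}^{t(si)}$ of $w$. For at least half of them, $[v]$ meets $Z(m_i)$. For at least three quarters of them, $C_{n+1}$ is alive at $(si,v)$, by (P2). Let $w_{n+1}$ have both properties, and let $s_{n+1}=si$. This completes the step.

Let $m=\bigcup_ns_n$, $r=\bigcup_nw_n$ and $\mu=\mu(m,r)$, and let $x$ be the common point of the cells $C_n$. Since $\Gamma'$ is closed, it contains $(m,r)$, and so $(m,r)\in\bigcap_nO'_n$. By (P1), the closed set $K(\mu)$ meets every $C_n$, and so $(\mu,x)\in\Gamma$. Then $(\mu,x)\in\bigcap_nO_n$ by~\eqref{eq:open}. Combining~\eqref{eq:first} and~\eqref{eq:second},
\[ f(x)\le y(\mu)\le y'(m)\le z. \]
As $x\in\bigcap_nH_n$, this contradicts~\eqref{eq:third}.
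\end{proof}

The theorem now follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have already noted that a witness rules out a countable cofinal subset. Conversely, a Borel quasi-order with no countable cofinal subset has an $\Mm$-witness by Lemma~\ref{lem:cohen}, and hence a $\Ks$-witness or an $\Ee$-witness by Lemma~\ref{lem:split}.
\end{proof}

\subsection{Two orders on codes} \label{sec:examples}

An order can have witnesses of both kinds, as equality on $\Omega$ does. We now show that neither kind can be dropped from Theorem~\ref{thm:main}. The first example compares codes by the remainders $R_c(n)=\sum_{k\ge n}2^{-c(k)}$ of their Kraft sums, an alternative mentioned in~\cite[Section 2]{filmus}.

\begin{lemma}
Order the codes by $d\le c$ if $R_d=O(R_c)$. This Borel quasi-order has no countable cofinal subset and no $\Ee$-witness.
\end{lemma}
\begin{proof}
Given countably many codes $c_n$, there is a code $c$ better than all of them~\cite[Theorem 3.1]{filmus}. Then $R_{c_n}=o(R_c)$ for each $n$, so the $c_n$ are not cofinal.

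Let $f$ be a Borel map from $\Omega$ to the codes. By Egorov's theorem, there are a set $A$ of positive measure and integers $n_1<n_2<\cdots$ such that $R_{f(x)}(n_j)\le2^{-j}$ for all $x\in A$ and $j\ge1$. Choose $k_1<k_2<\cdots$ with $2^{k_j}\ge n_{j+1}$. Let $c$ consist of consecutive blocks, the $j$th of which has $2^{k_j}$ entries equal to $k_j+j$. Then $c$ is a code, and for $x\in A$ and $n_j\le n\le n_{j+1}$ we have $R_{f(x)}(n)\le2^{-j}\le R_c(n)$. So $c$ bounds $f(A)$.
\end{proof}

The second example compares arbitrary prefix codes of binary strings with logarithmic precision, as is customary for Kolmogorov complexity.

\begin{lemma}
Order the functions $c\colon\{0,1\}^*\to\NN$ satisfying $\sum_w2^{-c(w)}\le1$ by $d\le c$ if $c(w)\le d(w)+O(\log(|w|+2))$. This Borel quasi-order has an $\Ee$-witness and no $\Ks$-witness.
\end{lemma}
\begin{proof}
Let $h(n)=\lceil\log_2(n+2)\rceil$. For $x\in\Omega$, define $c_x(w)$ to be $2h(|w|)+1$ if $x\in[w]$, and $|w|+2h(|w|)+1$ otherwise. The strings of length $n$ contribute at most $(n+2)^{-2}$ to the Kraft sum, so $c_x$ is in the domain. If $c_x\le c$, then there is $k$ such that $c(x\rest n)\le k\log_2(n+2)$ for all $n$. At most $(n+2)^k$ strings satisfy this bound. So for fixed $c$ and $k$, these $x$ form a closed null set, and $x\mapsto c_x$ is an $\Ee$-witness.

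Now let $f$ be a Borel map from $\Baire$ into the domain. Let $u_n(m)$ be the function $w\mapsto\min(f(m)(w),n)$ on $\{0,1\}^n$. The map $u_n$ takes finitely many values, each with Kraft sum at most $2$. By the Laver property of Miller forcing~\cite[Section 7.3]{bj}, there are sets $S_n$ of at most $n+1$ such values for which
\[ A=\{m:u_n(m)\in S_n\text{ for all }n\}\notin\Ks. \]
For $|w|=n$ put $c(w)=\min_{u\in S_n}u(w)+3h(n)+1$. Again the strings of length $n$ contribute at most $(n+2)^{-2}$ to the Kraft sum, and $c$ bounds $f(A)$.
\end{proof}

\subsection{Friedman's diagonalization theorem} \label{sec:friedman}

The types in the proof of Lemma~\ref{lem:cohen} involve about $\alpha$ iterations of the power set operation for an order of Borel rank $\alpha$. One might hope for a proof which stays closer to the reals. We show that there is no proof in ZC, Zermelo set theory with choice.

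Let $E$ be a Borel equivalence relation on $[0,1]$. A \emph{diagonalizer} for $E$ is a Borel map $F\colon[0,1]^\NN\to[0,1]$ such that the class of $F(a)$ depends only on the set of classes of the entries of $a$, and never belongs to that set. Friedman~\cite{friedman} proved in ZFC that no Borel equivalence relation has a diagonalizer, and showed that this statement is not provable in ZC.

\begin{theorem}
Theorem~\ref{thm:main} is not provable in ZC.
\end{theorem}
\begin{proof}
Working in ZC, we turn a diagonalizer $F$ into a counterexample to Theorem~\ref{thm:main}. Fix one class $a_0$. For a countable set $A$ of classes, let $\Psi(A)\notin A$ be the class that $F$ assigns to $A\cup\{a_0\}$. A \emph{tower} is a countable linearly ordered set of classes in which each element is the value of $\Psi$ on its set of predecessors. Towers need not be well-ordered.

For an initial segment $I$ of a tower $S$, let $v(S,I)$ be $2$ if $S\setminus I$ has a least element, $1$ if $S\setminus I$ is empty, and $0$ otherwise. Put $S<S'$ if $v(S,I)<v(S',I)$ for some common initial segment $I$. Such an $I$ must be the longest common initial segment, since the two values agree on shorter ones. Suppose that $S<S'$ via $I$ and $S'<S''$ via $I'$. The shorter of $I$ and $I'$ is an initial segment of all three towers, and shows that $S<S''$. So $<$ is a strict partial order.

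Represent a tower by a linear order on a subset of $\NN$ together with a sequence of representatives. The representations form a Borel set, on which ``$S<S'$ or $S=S'$'' is a Borel quasi-order.

Fix an uncountable well-ordered set whose proper initial segments are countable. By recursion along it, define the distinct classes $t_\beta=\Psi(\{t_\gamma:\gamma<\beta\})$, and let $T_\beta$ be the tower $\{t_\gamma:\gamma\le\beta\}$. We claim that $S<T_\beta$ whenever $t_\beta\notin S$. Indeed, the longest common initial segment $I$ satisfies $v(T_\beta,I)=2$. If also $v(S,I)=2$, then both towers would continue with $\Psi(I)$, contrary to the choice of $I$.

Countably many towers together omit some $t_\beta$, so there is no countable cofinal subset. Let $f$ be a Borel map from $\Omega$ or $\Baire$ to the representations. For each $n$, the sets of $u$ for which the $n$th representative of $f(u)$ lies in $t_\beta$ are Borel, and are disjoint for distinct $\beta$. All but countably many of them are therefore meager. Hence some $T_\beta$ bounds $f(u)$ for comeager many $u$, and $f$ is not a witness.
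\end{proof}

\section{Existence of scales} \label{sec:scale}

Theorem~\ref{thm:main} restricts uncountable cofinal sets as well. For a quasi-order $X$ with no countable cofinal subset, let $\dd(X)$ be the least size of a cofinal subset, and let $\bb(X)$ be the least size of a subset which is not a countable union of bounded sets.

\begin{theorem} \label{thm:cardinals}
Every Borel quasi-order $X$ with no countable cofinal subset satisfies at least one of the following:
\begin{enumerate}[\upshape(a)]
 \item $\bb(X)\le\bb$ and $\dd\le\dd(X)$;
 \item $\bb(X)\le\non(\Ee)$ and $\cov(\Ee)\le\dd(X)$.
\end{enumerate}
In particular, if a Borel quasi-order has a scale of uncountable cofinality $\kappa$, then $\bb=\dd=\kappa$ or $\cov(\Ee)\le\kappa\le\non(\Ee)$.
\end{theorem}
\begin{proof}
Let $f$ be an $\Ii$-witness, where $\Ii$ is $\Ks$ or $\Ee$. As $y$ ranges over a cofinal set, the sets $\{u:f(u)\le y\}$ cover the domain of $f$, so $\cov(\Ii)\le\dd(X)$. The image under $f$ of a set outside $\Ii$ is not a countable union of bounded sets, so $\bb(X)\le\non(\Ii)$. For the last statement, a scale of uncountable cofinality $\kappa$ gives $\bb(X)=\dd(X)=\kappa$, and we always have $\bb\le\dd$.
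\end{proof}

This is strictly more than an $\Mm$-witness provides. Starting from a model of the continuum hypothesis (CH), add $\aleph_2$ Cohen reals, and then add $\aleph_2$ random reals with a measure algebra. The second forcing preserves $\bb$ and $\dd$, and standard computations~\cite{bj} give
\[ \bb=\non(\Ee)=\cov(\Mm)=\aleph_1, \qquad \dd=\cov(\Ee)=\non(\Mm)=2^{\aleph_0}=\aleph_2. \]
In this model the inequalities $\bb(X)\le\non(\Mm)$ and $\cov(\Mm)\le\dd(X)$ say nothing. Theorem~\ref{thm:cardinals} shows that every Borel quasi-order of uncountable cofinality has $\bb(X)=\aleph_1$ and $\dd(X)=2^{\aleph_0}$.

We can now say for which Borel orders the existence of a scale depends on the model of set theory. In a generic extension, the order is reinterpreted from its Borel code.

\begin{theorem} \label{thm:scale}
Let $X$ be a Borel quasi-order.
\begin{enumerate}[\upshape(a)]
 \item Suppose that every countable subset of $X$ has a strict upper bound. Then $X$ has a scale in every generic extension satisfying CH, and has none in any generic extension satisfying both $\bb<\dd$ and $\non(\Ee)<\cov(\Ee)$. Extensions of both kinds exist.
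 \item Otherwise, $X$ has a scale if and only if it is directed and has a countable cofinal subset, and forcing cannot change whether it has one.
\end{enumerate}
\end{theorem}
\begin{proof}
The hypothesis of (a) and directedness are $\mathbf{\Pi}^1_2$ statements, and the existence of a countable cofinal subset is $\mathbf{\Sigma}^1_2$. All three are therefore absolute.

Assume the hypothesis of (a). Under CH we use Hausdorff's recursion: list $X$ as $(x_\beta)_{\beta<\omega_1}$, and let $y_\beta$ be a strict upper bound of $x_\beta$ and all earlier $y_\gamma$. The $y_\beta$ form a scale. On the other hand, no countable set is cofinal, so any scale has uncountable cofinality. Theorem~\ref{thm:cardinals} excludes this when $\bb<\dd$ and $\non(\Ee)<\cov(\Ee)$. We can force CH by collapsing the continuum to $\aleph_1$. We can force the two inequalities by adding $\aleph_2$ Cohen reals, which makes $\non(\Mm)<\cov(\Mm)$.

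For (b), a scale of uncountable cofinality would give every countable set a strict upper bound. So $X$ has a scale if and only if it has a countable one, and this happens exactly when $X$ is directed and has a countable cofinal subset.
\end{proof}

For the order of~\cite{filmus}, the hypothesis of (a) is Theorem 3.1 of that paper. Its independence theorem thus needs no further information about codes, and carries over to every Borel quasi-order on codes in which each sequence of codes can be strictly improved.

\section{Discussion} \label{sec:discussion}

\textbf{Orders with one kind of witness.} A Borel quasi-order of uncountable cofinality with no $\Ee$-witness has cofinality at least $\dd$. We do not know whether its cofinality must be exactly $\dd$. Nor do we know whether ZFC proves that some Borel quasi-order has cofinality exactly $\min(\dd,\cov(\Ee))$.

\textbf{Analytic orders.} Lemma~\ref{lem:split} holds for analytic quasi-orders, while Lemma~\ref{lem:cohen} fails for them because of orders of cofinality $\omega_1$. It would be interesting to know whether this is the only obstruction: does every analytic quasi-order of cofinality greater than $\aleph_1$ have an $\Mm$-witness? A positive answer would extend Theorem~\ref{thm:cardinals} to all such orders.

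\begin{thebibliography}{99}

\bibitem{bj} T.~Bartoszy\'nski and H.~Judah. \emph{Set Theory: On the Structure of the Real Line}. A~K~Peters, 1995.

\bibitem{bs} T.~Bartoszy\'nski and S.~Shelah. Closed measure zero sets. \emph{Ann. Pure Appl. Logic}, 58:93--110, 1992.

\bibitem{blass} A.~Blass. Simple cardinal characteristics of the continuum. In \emph{Set Theory of the Reals}, Israel Math. Conf. Proc. 6, pages 63--90, 1993. arXiv:math/9405202.

\bibitem{elias} P.~Elias. Universal codeword sets and representations of the integers. \emph{IEEE Trans. Inform. Theory}, 21:194--203, 1975.

\bibitem{filmus} Y.~Filmus. Universal codes of the natural numbers. \emph{Log. Methods Comput. Sci.}, 9(3:7):1--11, 2013.

\bibitem{friedman} H.~Friedman. On the necessary use of abstract set theory. \emph{Adv. Math.}, 41:209--280, 1981.

\bibitem{guzman} O.~Guzm\'an. P-points, MAD families and cardinal invariants. arXiv:1810.09680, 2018.

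\bibitem{hms} L.~Harrington, D.~Marker and S.~Shelah. Borel orderings. \emph{Trans. Amer. Math. Soc.}, 310:293--302, 1988.

\bibitem{hausdorff} F.~Hausdorff. Untersuchungen \"uber Ordnungstypen IV, V. \emph{Ber. Verh. K\"onigl. S\"achs. Ges. Wiss. Leipzig, Math.-Phys. Kl.}, 59:84--159, 1907.

\bibitem{hrz} M.~Hru\v{s}\'ak, D.~Rojas-Rebolledo and J.~Zapletal. Cofinalities of Borel ideals. \emph{Math. Log. Q.}, 60:31--39, 2014.

\bibitem{kl} V.~Kanovei and V.~Lyubetsky. On countable cofinality and decomposition of definable thin orderings. arXiv:1412.0195, 2014.

\bibitem{kechris77} A.~S. Kechris. On a notion of smallness for subsets of the Baire space. \emph{Trans. Amer. Math. Soc.}, 229:191--207, 1977.

\bibitem{kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{lz} P.~B. Larson and J.~Zapletal. \emph{Geometric Set Theory}. American Mathematical Society, 2020.

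\bibitem{lv} A.~Louveau and B.~Veli\v{c}kovi\'c. Analytic ideals and cofinal types. \emph{Ann. Pure Appl. Logic}, 99:171--195, 1999.

\bibitem{solecki} S.~Solecki. Covering analytic sets by families of closed sets. \emph{J. Symbolic Logic}, 59:1022--1031, 1994.

\bibitem{st} S.~Solecki and S.~Todor\v{c}evi\'c. Cofinal types of topological directed orders. \emph{Ann. Inst. Fourier}, 54:1877--1911, 2004.

\bibitem{stern} J.~Stern. On Lusin's restricted continuum problem. \emph{Ann. of Math.}, 120:7--37, 1984.

\bibitem{zapletal} J.~Zapletal. \emph{Forcing Idealized}. Cambridge University Press, 2008.

\end{thebibliography}

\end{document}
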